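# What the Leverage Scores Determine about the Minimum Volume Covering Ellipsoid: Exact Recovery and Sharp Optimality Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic leverage score sampling computes the Minimum Volume Covering Ellipsoid (MVCE) of $n$ points in $d$ dimensions from the $s$ points of highest leverage. We ask how much this can lose, given the complete list of scores and nothing else. We find an explicit function $N_s$ of the scores such that the MVCE is recovered exactly whenever $s<N_s$. Conversely, if $s>N_s+6d$ and no score exceeds $1/3$, recovery fails on some dataset with precisely those scores. We also give nearly matching bounds on the worst optimality gap for each such list. For the usual rule, which discards total leverage less than $\varepsilon$, the worst-case gap is exactly
$$\log\frac1{1-\varepsilon}+\max_{1\le k\le d}k\log\frac{d-\varepsilon}{k}.$$
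This stays near $d/e$ as $\varepsilon\to0$, which disproves a previously stated bound. Yet enlarging the sample by the factor $1/(1-\varepsilon)$ always makes the gap zero, and no smaller factor does.

## 1 Introduction

The Minimum Volume Covering Ellipsoid (MVCE) is a basic summary of a finite point set. It is used to detect outliers, to describe uncertainty in control, and to bound objects in computational geometry. Its dual is the D-optimal design problem. Todd [14] surveys these applications and the classical algorithms.

Leverage scores enter the computation of the MVCE in several ways. Iterative algorithms evaluate the scores of many reweighted copies of the data [5, 10]. Elimination rules use the scores under a trial design to remove points that cannot support the optimum [13, 6], and they remain part of recent solvers [1]. The highest scores can also initialise a batching method [7]. Harris, Eshragh, Lamichhane, Shaw-Carmody and Stojanovski [8] proposed the most economical use. They compute the scores once, keep the top rows by the rule of [12], and solve the problem on those rows alone.

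This method sees the data only through one list of numbers, and many different datasets share that list. It therefore raises a natural question. *Given the leverage scores, which rows can safely be discarded, and how much can be lost by discarding more?* We answer this question one score list at a time, up to explicit additive errors.

Sections 2 and 3 recall the MVCE problem and leverage score sampling. Section 4 gives our criterion for exact recovery. Sections 5 and 6 treat the optimality gap, first for prescribed scores and then for a prescribed threshold. Section 7 contains an example, and Section 8 concludes. The remaining proofs are in Appendices A to D.

### 1.1 Contributions

We give a test, using only the scores, which certifies that the sample has the same MVCE as the full dataset (Theorem 4.1). It is optimal up to an additive $6d$ for every score list with maximum at most $1/3$. It strengthens the test that the Harman–Pronzato bound [6] yields from the same information.

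We then give a formula for the worst optimality gap among all datasets with given scores (Theorem 5.1). For the same lists, its error is an absolute constant once $s\ge d^2$ and the discarded leverage is at most $1/2$.

Finally, we find the exact worst case of the threshold rule analysed in [8] (Theorem 6.1). The general bound stated there is false, but a slightly larger sample achieves more than that bound claimed.

### 1.2 Limitations

Our upper bounds hold for all data, but our lower bounds for a prescribed list require a bound on the largest score. The range $N_s\le s\le N_s+6d$ is left undecided, and it may contain many values of $s$ when scores are nearly tied.

As in [8], we work with centred ellipsoids. The upper bounds extend to a free centre by the usual lifting to dimension $d+1$, but we claim sharpness only for the centred problem. All results concern the worst case, and we report no computational experiments.

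**Notation.** We assume $d\ge2$. The standard basis vectors are $\mathbf e_j$, logarithms are natural, and $y_+=\max(y,0)$. We write $A\preceq B$ if $B-A$ is positive semidefinite. One nonnegative list *majorises* another if their totals agree and, for every $p$, its $p$ largest entries have at least as large a sum. Lists are padded with zeros as needed.

## 2 The minimum volume covering ellipsoid problem

Let $X\in\mathbb R^{n\times d}$ have rank $d$ and nonzero rows $x_1^\top,\dots,x_n^\top$. For $A\succ0$, let
$$\mathcal E(A)=\{x: x^\top A^{-1}x\le1\}.$$
The MVCE is the unique ellipsoid of this form that contains all the $x_i$ and minimises $\det A$. The dual problem is
$$g^*=\max\Big\{\log\det\sum_{i=1}^n u_ix_ix_i^\top\ :\ u\ge0,\ \sum_{i=1}^n u_i=1\Big\}.$$

**Proposition 2.1** (see [14, Chapter 2]). *A covering ellipsoid $\mathcal E(A)$ is the MVCE if and only if $A=\sum_i c_ix_ix_i^\top$ for some $c_i\ge0$ that vanish unless $x_i^\top A^{-1}x_i=1$. In that case $\sum_ic_i=d$ and $\log\det A=g^*+d\log d$.*

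Let $X_s$ consist of the first $s$ rows, with MVCE $\mathcal E(A_s)$ and dual value $g_s^*$. The *optimality gap* is
$$g^*-g_s^*=\log\det A-\log\det A_s .$$
It is twice the logarithm of the volume ratio, and it vanishes exactly when the two ellipsoids coincide. We take it to be infinite if $X_s$ has rank less than $d$. The *D-efficiency* of the sample is $\exp(-(g^*-g^*_s)/d)$.

## 3 Sampling using leverage scores

The leverage score of row $i$ is $\ell_i=x_i^\top(X^\top X)^{-1}x_i$. The scores lie in $(0,1]$ and sum to $d$. We order the rows so that $\ell_1\ge\dots\ge\ell_n$.

Neither the scores nor the gap change under an invertible linear map. In proofs we therefore assume $X^\top X=I$, so that $\ell_i=\|x_i\|^2$. With $A$ and $c$ as in Proposition 2.1, put $z_i=A^{-1/2}x_i$. Then $z_i$ is a unit vector whenever $c_i>0$, and
$$\sum_ic_iz_iz_i^\top=I,\qquad z_i^\top Az_i=\ell_i. \tag{1}$$
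It follows that $c_i\le1$, and hence $A\preceq I$.

We build datasets with prescribed scores using the following form of the Schur–Horn theorem.

**Proposition 3.1** ([9]). *If the eigenvalues of $R\succeq0$ majorise $\lambda_1,\dots,\lambda_m$, then there are real vectors $y_i$ with $\|y_i\|^2=\lambda_i$ and $\sum_iy_iy_i^\top=R$.*

We also use three standard facts about symmetric matrices [3].

- **Ky Fan.** If $0\preceq P\preceq I$ has integer trace $k$, then $\operatorname{tr}(AP)$ is at least the sum of the $k$ smallest eigenvalues of $A$.
- **Löwner.** If $0\prec A\preceq C$, then $\log A\preceq\log C$.
- **Golden–Thompson.** $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$.

### 3.1 Deterministic sampling

Write $t_s=\sum_{i>s}\ell_i$ for the discarded leverage. When $s$ is fixed, we abbreviate $t=t_s$ and $\tau=\ell_{s+1}$.

> **Algorithm 1: Sampling with a threshold [12]**
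>
> Input: $X$ and $\varepsilon\in(0,1)$.
> 1. Compute and sort the leverage scores.
> 2. Return $X_s$ for the least $s$ with $t_s<\varepsilon$.

The output satisfies $X_s^\top X_s\succ(1-\varepsilon)X^\top X$ [11]. Theorem 6.1 of [8] states that the gap is less than $d\log\frac{1+\delta}{1-\varepsilon}$ for arbitrarily small $\delta>0$. This amounts to the claim
$$g^*-g_s^*\le d\log\frac1{1-\varepsilon}, \tag{2}$$
which we examine in Sections 6 and 7.

## 4 Our approach

We fix the scores and let the data vary. Define
$$G(\ell,s)=\sup\{g^*-g_s^*:\ \text{row } i \text{ of } X \text{ has leverage score }\ell_i\text{ for every }i\}.$$
This is the best guarantee that the scores can give for the first $s$ rows.

If $t\ge1$, then $G(\ell,s)=\infty$. To see this, let $T=\operatorname{diag}(1,\dots,1,t-\lfloor t\rfloor,0,\dots,0)$ have trace $t$. Proposition 3.1 lets the discarded rows have Gram matrix $T$ and the kept rows have the singular Gram matrix $I-T$. The case of interest is thus $t<1$, which forces $s\ge d$.

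We first ask when $G(\ell,s)=0$. Let $a_1\le\dots\le a_d$ be the eigenvalues of $A$. If $a_1>\tau$, every discarded row is interior to the MVCE, so the gap is zero by Proposition 2.1.

The scores constrain these eigenvalues in two ways. First, $\operatorname{tr}A^{-1}=\sum_ix_i^\top A^{-1}x_i\le s+t/a_1$, that is,
$$\frac{1-t}{a_1}+\sum_{j=2}^d\frac1{a_j}\le s. \tag{3}$$
Second, fix $1\le k\le d$. Since $\sum_{i>d-k}c_i\ge k$, we can choose $0\le c_i'\le c_i$, supported on $i>d-k$, with sum $k$. Applying Ky Fan's inequality to $P=\sum_ic_i'z_iz_i^\top$, and using $c_i'\le1$, gives
$$a_1+\dots+a_k\le\sum_ic_i'\ell_i\le\ell_{d-k+1}+\dots+\ell_d. \tag{4}$$

These constraints suggest the critical ellipsoid. Start with squared semi-axes $\ell_1,\dots,\ell_d$, lower the last to $\tau$, and use the amount removed to raise the smallest of the others to a common level. Accordingly, let $b$ be the largest number in $[\ell_{d-1},1]$ with
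$$\sum_{i<d}(b-\ell_i)_+\le\ell_d-\ell_{s+1},$$
and define
$$N_s=\frac{1-t_s}{\ell_{s+1}}+\sum_{i=1}^{d-1}\frac1{\max(\ell_i,b)} .$$

**Theorem 4.1.** *Let $d\le s<n$.*

1. *If $s<N_s$, then every discarded row is interior to the MVCE, and $G(\ell,s)=0$.*
2. *If $s>N_s+6d$ and $\ell_1\le1/3$, then $G(\ell,s)>0$.*

*Proof.* See Appendix B. ∎

This gives a sampling rule with no tolerance parameter and no loss.

> **Algorithm 2: Sampling with exact recovery**
>
> Input: $X$.
> 1. Compute and sort the leverage scores.
> 2. Return $X_s$ for the least $s\in\{d,\dots,n-1\}$ with $s<N_s$. If there is none, return $X$.

### 4.1 Computational complexity

Given the sorted scores, each $N_s$ costs $O(d)$ operations, so Step 2 costs $O(nd)$. A simpler test works with approximate scores.

**Corollary 4.2.** *Keep any $s$ rows. Suppose that the discarded rows have scores at most $\hat\tau$ and total score at most $\hat t$. If $s\hat\tau+\hat t<1$, then the gap is zero.*

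*Proof.* Inequality (3) does not use the order of the rows. It gives $a_1\ge(1-\hat t)/s>\hat\tau$. ∎

Suppose the scores obey a power law, $\ell_i\le Ci^{-1-\eta}$ with $\eta>0$. Then $s\ell_{s+1}+t_s<C(1+1/\eta)s^{-\eta}$, so
$$s=\big\lceil (C(1+1/\eta))^{1/\eta}\big\rceil$$
rows suffice. For fixed $\eta$ and $C=\operatorname{poly}(d)$, this justifies the reduction to $\operatorname{poly}(d)$ rows proposed in [8], now with no error.

### 4.2 Comparison with the work of Harman and Pronzato

The closest earlier result is [6, Theorem 2], which improves [13]. For the uniform design on all rows, it removes those with $\ell_i<a_{\rm HP}$, where $a_{\rm HP}$ is the smaller root of
$$\frac1a+\frac{(d-1)^2}{d\ell_1-a}=n .$$
The proof uses $\operatorname{tr}A^{-1}\le n$ and $\operatorname{tr}A\le d\ell_1$. Our inequalities (3) and (4) refine these two, and the idea of bounding the shortest axis comes from that work. Corollary 4.2 can also be deduced from their theorem by taking the uniform design on the kept rows.

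Algorithm 2 removes every row with $\ell_i<a_{\rm HP}$. Indeed, $\sum_{i<d}\max(\ell_i,b)\le d\ell_1-\tau$. So if $\tau<a_{\rm HP}$, the Cauchy–Schwarz inequality gives $N_s>n-t/\tau\ge s$.

The improvement can be unbounded. Since $a_{\rm HP}\le d/n$, one application of their test to scores of order $i^{-1-\eta}$ keeps $\Omega(n^{1/(1+\eta)})$ rows for fixed $d$. Algorithm 2 keeps a number bounded independently of $n$.

Harman and Pronzato show that their bound is optimal among those depending only on the dimension and the largest prediction variance [6, Theorem 3]. Theorem 4.1(2) addresses tests that may use all $n$ scores, so its proof must match every one of them.

## 5 Optimality gap for prescribed scores

We now bound the loss when too few rows are kept. Assume $t<1$. The difficulty is that $A$ and $A_s$ need not commute. We obtain a scalar problem by averaging against the decomposition (1), a device familiar from Ball's work [2].

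Let $H=X_s^\top X_s$. The eigenvalues of $I-H$ are nonnegative and sum to $t$, so $\det H\ge1-t$. Put
$$B=A^{1/2}A_s^{-1}A^{1/2},\qquad C=A^{1/2}H^{-1}A^{1/2}\succeq A,\qquad K=\log B-\log C .$$
For each $i$ with $c_i>0$, define $\gamma_i=z_i^\top(K+\log A)z_i$. By (1),
$$\sum_ic_i\gamma_i=\log\det B+\log\det H\ge g^*-g_s^*+\log(1-t). \tag{5}$$
For a kept row, Löwner's theorem and Jensen's inequality give
$$\gamma_i\le z_i^\top(\log B)z_i\le\log\big(x_i^\top A_s^{-1}x_i\big)\le0\qquad(i\le s). \tag{6}$$
Jensen's inequality also gives $\gamma_i\le z_i^\top Kz_i+\log\ell_i$, and then $e^{\gamma_i}/\ell_i\le z_i^\top e^Kz_i$. By the Golden–Thompson inequality,
$$\sum_ic_i\frac{e^{\gamma_i}}{\ell_i}\le\operatorname{tr}e^K\le\operatorname{tr}(BC^{-1})=\operatorname{tr}(A_s^{-1}H)\le s. \tag{7}$$

It remains to maximise $\sum_ic_i\gamma_i$ subject to (6) and (7). Up to rounding, the weights $c_i$ should sit on the first $d-k$ kept rows and the first $k$ discarded rows, for some $k$.

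Let $\kappa=\min(d,n-s)$ and $\sigma_k=\sum_{i=1}^{d-k}1/\ell_i$. Put $\Gamma_0=0$ and
$$\Gamma_k=\sum_{p=1}^k\log\frac{(s-\sigma_k)\,\ell_{s+p}}{k}\qquad(1\le k\le\kappa),$$
with $\Gamma_k=-\infty$ if $s\le\sigma_k$. Let $\Gamma=\max_{0\le k\le\kappa}\Gamma_k$.

**Theorem 5.1.** *Let $s<n$ and $t_s<1$. Then*
$$G(\ell,s)\le\Gamma+1+\log\frac1{1-t_s}.$$
*If also $\ell_1\le1/2$, then*
$$G(\ell,s)\ge\Gamma-6d\,\ell_{s+1}.$$

*Proof.* See Appendix C. ∎

Since $\ell_{s+1}\le d/s$, the two bounds differ by less than $8$ when $s\ge d^2$ and $t_s\le1/2$. The theorem then gives the worst volume ratio up to an absolute constant factor, although that ratio can be exponential in $d$.

## 6 Optimality gap for a prescribed threshold

For Algorithm 1 we can remove the additive errors. Suppose it returns $s<n$ rows. Let $q_1\ge\dots\ge q_d$ be the eigenvalues of $A_s^{-1}$, with orthonormal eigenvectors $v_j$, and let $h_j=v_j^\top Hv_j\in(0,1]$. Then
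$$\sum_jq_jh_j\le s,\qquad\sum_j(1-h_j)=t .$$

Replacing each $q_j$ by $\min(q_j,1/\tau)$ gives an ellipsoid that contains both $\mathcal E(A_s)$ and the ball of radius $\sqrt\tau$. It therefore covers every row. Let $k$ be the number of eigenvalues changed. If $k=0$, the gap is zero. Otherwise the arithmetic–geometric mean inequality gives
$$g^*-g_s^*\le\sum_{j\le k}\log(\tau q_jh_j)-\sum_{j\le k}\log h_j\le k\log\frac{s\tau}k+\log\frac1{1-t}.$$
Now $s\tau\le d-t$. Also, $k\log(d-t)-\log(1-t)$ is nondecreasing in $t$, because $k(1-t)\le d-t$. Since $t<\varepsilon$, we obtain the upper bound in the first part below.

**Theorem 6.1.** *Fix $d\ge2$ and $\varepsilon\in(0,1)$, and let $s$ be chosen by Algorithm 1.*

1. *Over all $n$ and all $X\in\mathbb R^{n\times d}$ of rank $d$,*
$$\sup\,(g^*-g_s^*)=\log\frac1{1-\varepsilon}+\max_{1\le k\le d}k\log\frac{d-\varepsilon}k .$$
2. *The first $\min(n,\lfloor s/(1-\varepsilon)\rfloor)$ rows always have the same MVCE as the full dataset. This fails if $1/(1-\varepsilon)$ is replaced by any smaller constant.*

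*Proof.* See Appendix D. ∎

For fixed $\varepsilon$, the supremum is $d/e+O(1)$. So the worst-case D-efficiency tends to $e^{-1/e}\approx0.692$ as $d\to\infty$, whichever threshold is chosen. Claim (2) fails in every dimension $d\ge2$ once $\varepsilon$ is small. For large $d$, it fails whenever $\varepsilon<1-e^{-1/e}\approx0.308$, and Theorem 6.1 improves on it for larger $\varepsilon$.

## 7 A numerical example

The failure of (2) can be checked by hand. Let $d=2$ and $m\ge25$. Take $m$ copies each of $(3,3)$ and $(3,-3)$, together with $(0,12)$ and $(4,0)$. Then
$$X^\top X=\operatorname{diag}(18m+16,\ 18m+144).$$
The row $(4,0)$ has the unique smallest score, $16/(18m+16)$. With $\varepsilon=1/m$, Algorithm 1 discards this row only.

By Proposition 2.1, the full MVCE has $A=\operatorname{diag}(16,144)$. The kept rows lie in $\mathcal E(\operatorname{diag}(48/5,144))$. Hence
$$g^*-g_s^*\ge\log(5/3)\approx0.511$$
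for every such $m$. At $m=50$, the right side of (2) is about $0.040$.

The argument in [8, Appendix D] splits rows into copies so that the discarded rows have the smallest design weights. However, copying a discarded row increases the discarded leverage of the unweighted matrix, which need not stay below $\varepsilon$. In our example, the discarded row has leverage $1$ after reweighting by the optimal design.

## 8 Conclusion

The leverage scores give a nearly exact criterion for recovering the MVCE from the top rows, and a nearly exact formula for the worst loss otherwise. Small discarded leverage does not by itself make the loss small, because the product $s\ell_{s+1}$ also matters. It remains open to narrow the window of width $6d$, to treat lists with scores close to $1$, and to find the sharp constants for a free centre.

## A A Schur–Horn theorem inside an ellipsoid

Our lower bounds need vectors with prescribed norms and Gram matrix that also lie in a given ellipsoid. We start in the plane.

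**Lemma A.1.** *Let $0<a<\mu_1\le\dots\le\mu_p\le a'$. Put*
$$\theta_i=\frac{a(a'-\mu_i)}{a'-a},\qquad S_j=\sum_{i=5}^j\theta_i,$$
*with $S_j=0$ for $j\le4$. For every $\xi\in[0,S_p]$, there are $y_1,\dots,y_p\in\mathcal E(\operatorname{diag}(a,a'))$ with $\|y_i\|^2=\mu_i$ and*
$$\sum_iy_iy_i^\top=\operatorname{diag}\Big(\xi,\ \sum_i\mu_i-\xi\Big).$$

*Proof.* A vector of squared norm $\mu_i$ lies in the ellipse exactly when its squared first coordinate is at most $\theta_i$. Also $a>\theta_1\ge\dots\ge\theta_p\ge0$.

If $\xi=0$, place every vector on the second axis. Otherwise $p\ge5$, and we can choose $4\le j\le p$ with $S_j\le\xi\le S_j+\theta_5$. Place the vectors with $i>j$ on the second axis.

For $5\le i\le j$, start from $(\sqrt{\theta_i},\pm\sqrt{\mu_i-\theta_i})$, and write $\pm\pi_i$ for its off-diagonal contribution. If there are any such vectors, set aside one with the largest $\pi_i$. Choose the other signs in turn to oppose the running sum, so that its absolute value never exceeds $\max_i\pi_i$. Now rotate the reserved vector towards the second axis. By continuity, some position and sign cancel the running sum exactly.

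These vectors have a diagonal Gram matrix with first entry $\xi'\in[S_j-\theta_5,S_j]$. Hence $\eta=(\xi-\xi')/2$ lies in $[0,\theta_5]$.

Since $\eta<\mu_1$, Proposition 3.1 gives $y_1,y_2$ with the required norms and Gram matrix $\operatorname{diag}(\eta,\mu_1+\mu_2-\eta)$. Their squared first coordinates are at most $\eta\le\theta_5$, so they lie in the ellipse. Construct $y_3,y_4$ in the same way. The first entry of the total is $\xi'+2\eta=\xi$. ∎

In higher dimensions we fill the coordinates one after another, as in the spectral tetris construction of frames [4].

**Lemma A.2.** *Let $A=\operatorname{diag}(a_1,\dots,a_d)\succ0$ and $R=\operatorname{diag}(r_1,\dots,r_d)\succeq0$. Let $0<\lambda_1\le\dots\le\lambda_m$ have sum $\operatorname{tr}R$. Suppose that each coordinate $j$ is either*

- *short, meaning $a_j<\lambda_1$, or*
- *long, meaning $a_j\ge\lambda_m$ and $r_j\ge\lambda_m$,*

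*and that at least one is long. If $m\ge\operatorname{tr}(A^{-1}R)+6d$, then there are $y_1,\dots,y_m\in\mathcal E(A)$ with $\|y_i\|^2=\lambda_i$ and $\sum_iy_iy_i^\top=R$.*

*Proof.* We place vectors in groups, using the $\lambda_i$ in increasing order, and subtract each group's Gram matrix from $R$. The labels short and long stay fixed, and all long coordinates are initially *open*.

**One step.** Suppose that some short coordinate $j$ has residual $r_j>0$ and that some long coordinate is open. Let $l$ be the first open one. Let $\mu_1\le\mu_2\le\cdots$ be the unused values. Define $\theta_i$ and $S_p$ as in Lemma A.1 for the pair $(a_j,a_l)$, and put
$$\xi_p=\min(r_j,S_p),\qquad\zeta_p=\mu_1+\dots+\mu_p-\xi_p .$$
Both sequences are nondecreasing, and $\zeta_{p+1}-\zeta_p\le\mu_{p+1}$.

Take the first $p\ge0$ for which $\xi_p=r_j$, or $\zeta_{p+1}>r_l$, or all values are used. Then $\zeta_p\le r_l$. Use Lemma A.1 to place $p$ vectors in the $(j,l)$ plane with Gram matrix $\operatorname{diag}(\xi_p,\zeta_p)$.

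If no values remain, stop. Otherwise, if coordinate $j$ still has positive residual, *close* coordinate $l$. Its residual is then less than $\mu_{p+1}$, the smallest unused value.

**Counting.** For $p\ge1$ we have $\xi_{p-1}=S_{p-1}$. Since $\theta_i/a_j+(\mu_i-\theta_i)/a_l=1$, the step lowers $\operatorname{tr}(A^{-1}R)$ by
$$\frac{\xi_p}{a_j}+\frac{\zeta_p}{a_l}\ge\frac{\xi_{p-1}}{a_j}+\frac{\zeta_{p-1}}{a_l}\ge p-5 .$$
Each step that leaves some values unused either empties a short coordinate or closes a long one. So there are at most $d$ steps. At the end, the number $m'$ of unused values and the residual $R'\succeq0$ satisfy
$$m'\ge\operatorname{tr}(A^{-1}R')+d .$$
In particular, the values never run out.

Let $\lambda_*$ be the smallest unused value. If every long coordinate were closed, we would have
$$\operatorname{tr}R'<\lambda_*\operatorname{tr}(A^{-1}R')+d\lambda_*\le m'\lambda_* .$$
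This is impossible, because the unused values sum to $\operatorname{tr}R'$. The process therefore ends with every short residual equal to zero.

**Completion.** Suppose there are $D$ long coordinates, of which $u$ come after the first open one. These $u$ are untouched, so their residuals are at least $\lambda_m$. The $D-u-1$ closed coordinates have residuals less than $\lambda_*$.

We check that the residuals majorise the unused values. For $p\le u$, the $p$ largest residuals sum to at least $p\lambda_m$. For $u<p\le D$, the $D-p$ smallest long residuals sum to at most $(D-p)\lambda_*$. The $m'-p$ smallest unused values sum to at least this amount, since $m'\ge D$. As the totals agree, majorisation follows.

Proposition 3.1 now supplies the remaining vectors in the span of the long coordinates. They lie in $\mathcal E(A)$ because $a_l\ge\lambda_m$ for each long $l$. ∎

## B Missing details in the proof of Theorem 4.1

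### B.1 Sufficiency

Suppose that $s<N_s$ but $a_1\le\tau$. We derive a contradiction.

If $b=1$, then $N_s=(1-t)/\tau+d-1$, and $d\le s<N_s$ implies $t<1$. Since every $a_j\le1$, inequality (3) gives $s\ge N_s$, a contradiction.

Now let $b<1$, so that $\sum_{i<d}(b-\ell_i)_+=\ell_d-\tau$. Put $\alpha_1=\tau$ and $\alpha_j=\max(\ell_{d+1-j},b)$ for $j\ge2$. Then
$$\alpha_1\le\alpha_2=b\le\dots\le\alpha_d\le1,\qquad\sum_j\alpha_j=\ell_1+\dots+\ell_d .$$

We first show that $(1-t)/\tau>1/b$. Let $r_1=1-t-\tau$ and $r_j=1-\alpha_j$ for $j\ge2$. Then
$$\sum_jr_j=\sum_{d<i\le s}\ell_i\le(s-d)\ell_d<(N_s-d)\ell_d=\sum_j\frac{r_j\ell_d}{\alpha_j}.$$
Rearranging, and then keeping only the terms with $\alpha_j=b$, we obtain
$$\frac{r_1}{\tau}(\ell_d-\tau)>\sum_{j\ge2}\frac{r_j}{\alpha_j}(\alpha_j-\ell_d)\ge\frac{1-b}{b}\sum_{i<d}(b-\ell_i)_+=\frac{1-b}b(\ell_d-\tau).$$
Hence $\ell_d>\tau$ and $(1-t)/\tau>1/b$.

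It follows that the numbers
$$w_1=\frac{1-t}{\tau^2},\qquad w_j=\frac1{\alpha_j^2}\quad(2\le j\le d),\qquad w_{d+1}=0$$
are nonincreasing. Bound each $1/a_j$ in (3) below by its tangent at $\alpha_j$, and sum by parts:
$$s\ge N_s+\sum_{j=1}^dw_j(\alpha_j-a_j)=N_s+\sum_{k=1}^d(w_k-w_{k+1})\sum_{j\le k}(\alpha_j-a_j).$$

The term $k=1$ is nonnegative because $a_1\le\tau$. If $k\ge2$ and $w_k>w_{k+1}$, then $\alpha_j=\ell_{d+1-j}$ for every $j>k$. In that case $\sum_{j\le k}\alpha_j=\ell_{d-k+1}+\dots+\ell_d$, so the term is nonnegative by (4). Thus $s\ge N_s$, again a contradiction. ∎

### B.2 Necessity up to $6d$

We may assume $t<1$, since otherwise $G(\ell,s)=\infty$. Take $0<a<\tau$ with $a\le1-t$, to be fixed below. Let $b(a)\ge\ell_{d-1}$ solve
$$\sum_{i<d}(b(a)-\ell_i)_+=\ell_d-a .$$
Then $b(a)\le\ell_{d-1}+\ell_d\le2/3$, and $b(a)\to b$ as $a\uparrow\tau$. Put
$$A_0=\operatorname{diag}\big(a,\ \max(\ell_{d-1},b(a)),\dots,\max(\ell_1,b(a))\big).$$

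The eigenvalues of $A_0$ majorise $\ell_1,\dots,\ell_d$. So we can choose $x_1,\dots,x_d$ with these squared norms and Gram matrix $A_0$. The vectors $A_0^{-1/2}x_i$ are then orthonormal, and these $d$ rows have MVCE $\mathcal E(A_0)$. For $i>s$, set $x_i=\sqrt{\ell_i}\,\mathbf e_1$.

It remains to place the $s-d$ other rows inside $\mathcal E(A_0)$, with Gram matrix
$$R=I-A_0-t\,\mathbf e_1\mathbf e_1^\top\succeq0 .$$
Their squared norms are at most $1/3$ and sum to $\operatorname{tr}R$. Coordinate $1$ is short. The others are long, since their entries in $A_0$ are at least $\ell_{d-1}$ and their entries in $R$ are at least $1/3$.

If $1-t\ge\tau$, then $\operatorname{tr}(A_0^{-1}R)\to N_s-d$ as $a\uparrow\tau$. So Lemma A.2 applies for $a$ close to $\tau$. If $1-t<\tau$, take $a=1-t$. Then $R_{11}=0$, and Proposition 3.1 places the rows in the span of the long coordinates, and hence in $\mathcal E(A_0)$.

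In both cases $X^\top X=I$, so the scores are exactly $\ell$. The sample has MVCE $\mathcal E(A_0)$, while $x_{s+1}^\top A_0^{-1}x_{s+1}=\tau/a>1$. The gap is therefore positive. ∎

## C Missing details in the proof of Theorem 5.1

### C.1 The upper bound

Let $0<\beta\le\ell_{s+1}$. By (7),
$$\sum_ic_i\gamma_i\le\beta s+\sum_ic_i\Big(\gamma_i-\frac{\beta e^{\gamma_i}}{\ell_i}\Big).$$
For $i\le s$, the bracket is at most $-\beta/\ell_i$, by (6) and $\beta\le\ell_i$. For $i>s$, it is at most $\log(\ell_i/\beta)-1$. Each of these two bounds is nonincreasing in $i$. Since $0\le c_i\le1$ and $\sum_ic_i=d$, we obtain $\sum_ic_i\gamma_i\le\max_{0\le k\le\kappa}\Phi_k(\beta)$, where
$$\Phi_k(\beta)=\beta(s-\sigma_k)-k+\sum_{p\le k}\log\frac{\ell_{s+p}}\beta .$$
By (5), it suffices to find $\beta$ for which this maximum is at most $\Gamma+1$.

For $1\le k\le\kappa$, consider
$$\Phi_k(\beta)-\Phi_{k-1}(\beta)=\frac\beta{\ell_{d-k+1}}-1+\log\frac{\ell_{s+k}}\beta .$$
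This is nonincreasing in $k$ and strictly decreasing in $\beta\in(0,\ell_{s+1}]$. It tends to $+\infty$ as $\beta\to0$, and is nonpositive at $\beta=\ell_{s+k}$. So it has a unique zero $\rho_k$, and $\rho_1\ge\dots\ge\rho_\kappa$. Set $\rho_0=\ell_{s+1}$ and $\rho_{\kappa+1}=0$. For positive $\beta\in[\rho_{k+1},\rho_k]$, the maximum equals $\Phi_k(\beta)$.

Let $k$ be the largest index in $\{1,\dots,\kappa\}$ with $\rho_k(s-\sigma_k)\ge k$, or let $k=0$ if there is none. There are two cases.

- If $k\ge1$ and $k/(s-\sigma_k)\ge\rho_{k+1}$, take $\beta=k/(s-\sigma_k)$. The maximum is then $\Gamma_k$.
- Otherwise $k<\kappa$, and we take $\beta=\rho_{k+1}$. The logarithmic sum in $\Phi_k(\beta)$ is at most $\Gamma_k$. By the maximality of $k$, we also have $\beta(s-\sigma_k)\le\beta(s-\sigma_{k+1})<k+1$. Hence $\Phi_k(\beta)<\Gamma_k+1$. ∎

### C.2 The lower bound

For $1\le k\le\kappa$ and real $y>\sigma_k$, let
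$$\Gamma_k(y)=\sum_{p\le k}\log\frac{(y-\sigma_k)\ell_{s+p}}k,$$
and set $\Gamma_k(y)=-\infty$ for $y\le\sigma_k$. Thus $\Gamma_k=\Gamma_k(s)$.

**Proposition C.1.** *Suppose $\ell_1\le1/2$, $t<1$ and $\Gamma_k(s-6d)>0$. Then*
$$G(\ell,s)\ge\Gamma_k(s-6d)-\log\Big(1-t+\sum_{p=2}^k\ell_{s+p}\Big)\ge\Gamma_k(s-6d).$$

*Proof.* Put $\beta=k/(s-6d-\sigma_k)$. The hypothesis gives $0<\beta<\ell_{s+1}\le d/s$, which forces $k<d$.

For $i\le d-k$, set $x_i=\sqrt{\ell_i}\,\mathbf e_{k+i}$. For $p\le k$, set $x_{s+p}=\sqrt{\ell_{s+p}}\,\mathbf e_p$. Place all other discarded rows along $\mathbf e_1$. To obtain $X^\top X=I$, the remaining $m=s-d+k$ rows must have Gram matrix $R=\operatorname{diag}(r)$, where
$$r_1=1-t+\sum_{p=2}^k\ell_{s+p},\qquad r_p=1-\ell_{s+p}\quad(2\le p\le k),\qquad r_{k+i}=1-\ell_i .$$

Let $A_0=\operatorname{diag}(\beta r_1,\dots,\beta r_k,\ell_1,\dots,\ell_{d-k})$. The first $k$ coordinates are short. The others are long, because $\ell_1\le1/2$. Moreover,
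$$\operatorname{tr}(A_0^{-1}R)=\frac k\beta+\sigma_k-(d-k)=m-6d .$$
Lemma A.2 therefore completes the dataset with every kept row in $\mathcal E(A_0)$. Hence $\det A_s\le\det A_0$.

The full MVCE contains the $d$ orthogonal rows $x_1,\dots,x_{d-k},x_{s+1},\dots,x_{s+k}$. Hadamard's inequality, applied to $A^{-1}$, gives
$$\det A\ge\prod_{i\le d-k}\ell_i\prod_{p\le k}\ell_{s+p}.$$
The gap is thus at least $\sum_{p\le k}\log\big(\ell_{s+p}/(\beta r_p)\big)$. The claim follows because every $r_p\le1$. ∎

Wherever $\Gamma_k(y)>0$, its derivative $k/(y-\sigma_k)$ is less than $\ell_{s+1}$. So $\Gamma_k(y)_+$ is Lipschitz with constant $\ell_{s+1}$. As $G\ge0$, Proposition C.1 gives
$$G(\ell,s)\ge\Gamma_k(s-6d)_+\ge(\Gamma_k)_+-6d\,\ell_{s+1}$$
for every $1\le k\le\kappa$. This completes the proof of Theorem 5.1. ∎

## D Missing details in the proof of Theorem 6.1

### D.1 The enlarged sample

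Let $s'=\lfloor s/(1-\varepsilon)\rfloor$. We may assume $s'<n$. We have
$$(s'+1-s)\,\ell_{s'+1}\le t_s<\varepsilon,\qquad s'+1-s>\frac{s\varepsilon}{1-\varepsilon},$$
so $s\ell_{s'+1}<1-\varepsilon$. Therefore
$$s'\ell_{s'+1}+t_{s'}\le s\ell_{s'+1}+t_s<1,$$
and Corollary 4.2 applies.

### D.2 Sharpness

Both lower bounds use one family of scores. Fix $1\le k<d$ and $0<\omega<d-\varepsilon$. For a large integer $m$, put $t=\varepsilon-m^{-2}$ and $m'=\lceil\varepsilon m/\omega\rceil$. Take

- $d-k$ scores equal to $m^{-1/2}$;
- $m$ scores equal to $\lambda=\big(d-t-(d-k)m^{-1/2}\big)/m$;
- $m'$ scores equal to $\tau=t/m'$.

These sum to $d$. As $m\to\infty$, we have $m\lambda\to d-\varepsilon$ and $m\tau\to\omega$. So for large $m$,
$$\tau<\lambda<m^{-1/2}\le\tfrac13,\qquad t<\varepsilon\le t+\lambda .$$
Algorithm 1 therefore returns $s=m+d-k$.

For part 1, choose $k$ to maximise $k\log((d-\varepsilon)/k)$. The maximum is at least $\log(d-\varepsilon)>0$, so $k<d-\varepsilon$. Take $\omega\in(k,d-\varepsilon)$. Since $\sigma_k=(d-k)\sqrt m$, Proposition C.1 applies for large $m$ and gives
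$$\liminf_{m\to\infty}G(\ell,s)\ge k\log\frac\omega k+\log\frac1{1-\varepsilon}.$$
Letting $\omega\uparrow d-\varepsilon$ matches the upper bound from Section 6.

For part 2, let $1\le\theta<1/(1-\varepsilon)$. Take $k=1$, and choose $\omega$ slightly larger than $1-\varepsilon$, so that $1+\varepsilon/\omega>\theta$. Then $s'=\lfloor\theta s\rfloor$ is less than $n$ for large $m$. Since $t_{s'}=t-(s'-s)\tau$,
$$s'-N_{s'}\ge s-\frac{1-t}\tau-(d-1)\sqrt m=m\Big(1-\frac{1-\varepsilon}\omega+o(1)\Big)>6d$$
for large $m$. By Theorem 4.1(2), the first $s'$ rows fail to recover the MVCE on some dataset with these scores. The inequality is strict, so it survives a small perturbation that makes the last $m'$ scores distinct and preserves their sum. The failure thus does not depend on how ties are broken. ∎
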